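# Model-Based Reinforcement Learning From Arbitrary Abstracted Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of state abstraction describes how much a planner loses by solving an abstract Markov decision process (MDP) in place of the real one. A learner that observes only abstract states is not given this abstract MDP, and its observations need not behave like any MDP. We show that it can nevertheless learn one, for every abstraction. Our algorithm uses a single trajectory and assumes neither ergodicity nor any similarity between aggregated states. With $X$ abstract states, $A$ actions and a fixed discount factor, its model is an $\epsilon$-accurate abstract MDP, from the current state and under all policies, at all but $\tilde O(X^2A/\epsilon^2)$ steps. This many steps are necessary even for Markov observations. As a consequence, every planning guarantee that holds for all weightings of the aggregated states becomes a learning guarantee. The agent can also be made to converge and to earn at least what its model predicts. In contrast, the classical target of on-policy methods, a policy that is optimal in the model it generates itself, requires exponentially many samples and is PPAD-hard to compute.

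## 1 Introduction

Tabular model-based reinforcement learning (MBRL) estimates an MDP from experience and plans in the estimate. The experience it needs is polynomial in the number of states (Brafman & Tennenholtz, 2002). When there are too many states, one can merge them with an abstraction function $\phi$. Planning theory bounds the resulting loss for many types of abstraction (Li et al., 2006; Abel et al., 2016). These bounds concern an *abstract MDP*, obtained by averaging the known dynamics of the merged states with some weighting.

In RL from abstracted observations (RLAO), the dynamics are unknown and the agent sees $\phi(s)$ instead of $s$. Its own behavior then determines which states are averaged. Starre et al. (2023) showed that the samples are dependent, but that each empirical transition distribution still approaches a weighted average of true ones. They obtained a guarantee for R-MAX when the MDP is ergodic and merged states have similar rewards and transitions. They left other abstractions for future work.

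The obstacle is exploration. A model can correctly report that a route leads to an unexplored state, although the agent will never get through that route again. For related reasons, R-MAX can fail with abstractions that work well for planning (Abel et al., 2018). Later work avoids learning a model and competes with a worst-case value (Tian et al., 2021; Dong et al., 2022). This leaves a basic question: *for which abstractions can a learner do what a planner does?*

The answer is all of them. We prove three results.

1. **An abstract MDP can always be learned** (Theorem 1). The cost is independent of the number of ground states. For a fixed discount factor, it matches the cost of learning a true MDP of the same size, up to logarithms (Theorem 2).
2. **Planning guarantees transfer to learning** (Theorem 3 and Corollary 1). At all but polynomially many steps, the agent follows a near-optimal policy of an abstract MDP. That policy changes only polynomially many times, and the agent earns at least the predicted value, up to the chosen accuracy.
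3. **The on-policy abstract MDP is out of reach** (Theorem 4). If the weighting must be the one generated by the final policy, the problem is intractable, however small the abstraction error is. This answers, for action values, a question of Dong et al. (2022) about the temporal-difference fixed points of Van Roy (2006).

All proofs are in the appendices.

## 2 Background

### 2.1 Model-Based RL

The environment is a finite MDP $M$ with states $S$, a set of $A$ actions and discount factor $\gamma\in(0,1)$. We write $H=1/(1-\gamma)$. Rewards are random and lie in $\{0,1\}$. A reward in $[0,1]$ can be put in this form by randomized rounding, which changes no value function. The value of a policy $\pi$ is $V^\pi$, and the optimal values are $V^*$ and $Q^*$.

### 2.2 State Abstraction

An abstraction is a surjection $\phi:S\to\bar S$. We write $X=|\bar S|$, and $s\in x$ if $\phi(s)=x$. At step $t$ the agent observes $x_t=\phi(s_t)$, takes action $a_t$ and observes the *outcome* $y_t=(r_t,x_{t+1})$. There are no resets. The agent knows $X$, $A$ and $\gamma$.

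Let $P(y\mid s,a)$ be the distribution of the outcome. A *row* consists of one outcome distribution per action. A *model* consists of one row per abstract state.

**Definition 1 (Abstract MDP; Li et al., 2006).** A *weighting* is a function $\omega:S\to[0,1]$ that sums to one on each abstract state. The abstract MDP $\bar M_\omega$ is the model
$$P_\omega(y\mid x,a)=\sum_{s\in x}\omega(s)P(y\mid s,a).$$

We denote its values by $V^{\bar\pi}_\omega$, $V^*_\omega$ and $Q^*_\omega$. Starre et al. allow the weighting to depend on the action. We use the narrower classical definition, which makes our learning results stronger.

### 2.3 Guarantees for Planning

A stationary, possibly randomized, abstract policy $\bar\pi$ is *$\epsilon$-optimal in $\bar M_\omega$* if $V^{\bar\pi}_\omega(x)\ge V^*_\omega(x)-\epsilon$ for all $x$. It can be executed in $M$ through $\phi$.

**Definition 2 (Planning loss).**
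$$L_\phi(\epsilon)=\sup\Big\{\max_s\big(V^*(s)-V^{\bar\pi}(s)\big)\;:\;\bar\pi\text{ is $\epsilon$-optimal in }\bar M_\omega\text{ for some }\omega\Big\}.$$

By compactness and continuity, $L_\phi(\epsilon)\to L_\phi(0)$ as $\epsilon\to0$.

The standard planning results are bounds on this quantity. We have $L_\phi(0)=0$ if merged states share their abstract dynamics, or their optimal action values, or an optimal action together with its value (Li et al., 2006, with unique optimal actions). In an *approximate model similarity abstraction*, merged states differ by at most $\eta_R$ in mean reward and by at most $\eta_T$ in each abstract transition probability. The value bounds of Starre et al. then give
$$L_\phi(\epsilon)\le\epsilon+2H\eta_R+2\gamma H^2X\eta_T .$$
Our algorithms assume none of these conditions.

## 3 Learning an Abstract MDP From Abstracted Observations

### 3.1 Requirements for an Accurate Model

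Let $\tau\ge1$ be an independent random time with $\Pr(\tau>j)=\gamma^j$.

**Definition 3 (Distance between models).** For models $P_1,P_2$, let $D_x(P_1,P_2)$ be the total variation distance between their distributions of $(a_1,y_1,\dots,a_\tau,y_\tau)$ from $x$, maximized over all history-dependent abstract policies.

The expectation of $r_\tau$ is the value divided by $H$. Therefore
$$\text{all policy values and optimal action values at $x$ differ by at most }H\,D_x(P_1,P_2).\tag{1}$$
The distance also controls every other bounded function of this trajectory. An accurate model can thus be reused for other rewards or for constraints.

Without resets, some states may become unreachable, so we ask for accuracy from the current state. At each step the learner either declares this state *known* or takes an *exploration step*. Whenever it declares $x_t$ known, its model must be close in $D_{x_t}$ to an abstract MDP. We count the exploration steps.

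### 3.2 Why Accurate Rows Are Not Enough

R-MAX fixes its estimate for a state-action pair after $m$ samples and gives the maximal value $H$ to every other pair. The following example is in the spirit of Abel et al. (2018).

**Observation 1.** R-MAX can receive zero reward forever even when $L_\phi(0)=0$ and its estimates agree exactly with an abstract MDP.

**Counterexample.** Let $\gamma>1/2$. There are two abstract states, a hall and a room, and the agent starts in the hall. There, action 1 pays exactly $1/2$ and stays. Action 2 pays nothing and leads to the room the first $m$ times it is used. Afterwards a hidden door is closed, and action 2 stays in the hall. In the room, both actions pay nothing and return to the hall.

In every abstract MDP, action 1 is the unique optimal action in the hall, so $L_\phi(0)=0$. R-MAX records that action 2 leads to the room, which is correct for any weighting supported on states with an open door. It visits the room only $m$ times, so an action there remains unknown. Once both hall actions are known, it values action 2 at $\gamma H>H/2$ and takes it forever.

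The agent cannot finish learning the abstract MDP with the open door. It can learn the one with the closed door. A learner must therefore be able to change *which* abstract MDP it is learning, and these changes must come to an end.

### 3.3 Guarantees for Every Abstraction

Algorithm 1 keeps a number $U(x)$ that bounds the model error from $x$. It explores by steering toward large values of $U$, using the bandit algorithm Exp3 (Auer et al., 2002) in each abstract state.

If the steering succeeds, the agent reaches less explored states. If it fails, the regret bound of Exp3 shows that no fixed action would have done much better on the ground states just visited. The frequencies of those states then give a row with a smaller error bound, and this row replaces the stored one.

> **Algorithm 1: Learning an abstract MDP**
>
> **Input:** $\epsilon,\delta\in(0,1)$. Set
> $$\rho=\frac1{10H},\qquad \kappa=\frac{4A}{\rho^3}\ln\frac{2XA\,4^X}{\rho\epsilon^2\delta}.$$
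> For each $x$, set $U(x)=1$, choose an arbitrary row $\hat P_x$ and start an empty batch with counters $C_x=0$ and $G_x=0$. At step $t$, with $x=x_t$:
>
> 1. If $U(x)\le\epsilon$, declare $x$ known. Any action may be taken, and lines 2–4 are skipped.
> 2. Draw $a_t$ from
> $$p_t(a)=(1-\rho)\frac{\exp(\rho G_x(a)/A)}{\sum_b\exp(\rho G_x(b)/A)}+\frac\rho A .$$
> 3. Add the step to the batch of $x$. Increase $C_x(a_t,y_t)$ by $1/p_t(a_t)$ and $G_x(a_t)$ by $U(x_{t+1})/p_t(a_t)$.
> 4. If the batch has reached size $n=\lceil\kappa/U(x)^2\rceil$, compute
> $$u'=2\rho U(x)+\frac\gamma n\max_aG_x(a).$$
> If $u'<U(x)$, set $U(x)=u'$ and let $\hat P_x$ be $C_x$ normalized per action (arbitrarily for an unsampled action). In either case, empty the batch and reset its counters.

**Theorem 1 (Learning an abstract MDP).** *Let $M$ be any MDP and $\phi$ any abstraction. Whatever actions are taken in known states, Algorithm 1 takes at most*
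$$N=\frac{\kappa X}{\rho\epsilon^2}=O\!\left(\frac{H^4XA}{\epsilon^2}\Big(X+\ln\frac{AH}{\epsilon\delta}\Big)\right)$$
*exploration steps. With probability at least $1-\delta$, at every step there is a weighting $\omega$ such that $D_x(\hat P,P_\omega)\le U(x)$ for all $x$. In particular, the error is at most $\epsilon$ from every known state.*

The proof is in Appendix B. The bound on exploration holds on every sample path. The weighting is the frequency of the ground states in the stored batches, which the agent never needs to know.

The dependence on $X$, $A$ and $\epsilon$ cannot be improved, apart from the logarithmic term.

**Theorem 2.** *Let $X$ be even, $\gamma\ge1/2$, $\epsilon\le2^{-8}$ and $\delta\le1/8$. Suppose a learner takes at most $N$ exploration steps and, with probability at least $1-\delta$, is $\epsilon$-accurate at all other steps. If this holds for every MDP with $X$ states, $A$ actions and the identity abstraction, then $N\ge2^{-18}X^2A/\epsilon^2$.*

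The proof is in Appendix C. Thus, for learning a model, the loss of the Markov property costs at most logarithms and powers of $H$.

## 4 From Planning Guarantees to Learning Guarantees

An agent can plan in the model of Algorithm 1 whenever its state is known. However, an accurate abstract MDP may still predict more reward than the agent receives. Algorithm 2 removes this possibility. It keeps a list $\mathcal L(x)$ of rows for each state, plans against the worst mixture of them, and adds a row when experience falls short of the prediction.

Set
$$\theta=\frac{\epsilon}{16H^3},\qquad \alpha=\frac\theta{2H},\qquad \xi=\frac{\theta^3}{64AH^2},\qquad b=\frac{\theta^3}{8AH^3}.$$
Let $N$ be the bound of Theorem 1 for inputs $(\theta,\delta/2)$, and set
$$J=\Big\lceil\frac{2HX}\xi\Big\rceil,\qquad J'=(N+1)(J+1),\qquad m=\Big\lceil\frac1b\ln\frac{4J'XA\,4^X}{b\delta}\Big\rceil .$$
For a function $V$ on $\bar S$, a row $\ell$ and an action distribution $p$, define
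$$q_\ell(a)=\sum_{r,x'}\ell(r,x'\mid a)\big(r+\gamma V(x')\big),\qquad f(p,\ell)=\langle p,q_\ell\rangle+\theta\big(1-\|p\|_2^2\big).$$
Let $\Delta_\alpha$ be the set of distributions with all entries at least $\alpha/A$, and let
$$F(x)=\max_{p\in\Delta_\alpha}\ \min_{\ell\in\mathcal L(x)}f(p,\ell).$$
A *stretch* is a maximal run of consecutive steps in known states. Stretches are divided into *phases*.

> **Algorithm 2: MBRL from arbitrary abstracted observations**
>
> Run Algorithm 1 with inputs $(\theta,\delta/2)$, and act in known states as follows.
>
> 1. When a stretch starts, set $\mathcal L(x)=\{\hat P_x\}$ and $V(x)=2H$ for all $x$, and start a phase.
> 2. When a phase starts, repeatedly subtract $\xi$ from $V(x)$ while some $x$ has $F(x)\le V(x)-\xi$. Then compute a saddle point $(p_x,\ell_x)$ of $f$ on $\Delta_\alpha\times\operatorname{conv}\mathcal L(x)$ for each $x$. The rows $\ell_x$ form the current model.
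> 3. Draw $a_t$ from $p_{x_t}$. If $x_{t+1}$ is not known, the phase and the stretch end.
> 4. Otherwise, consider the samples from $x_t$ in this phase. Suppose there are at least $m$ of them, their mean of $r+\gamma V(x')$ is below $V(x_t)-4\theta$, and fewer than $J$ rows have been added in this stretch. Then add their empirical row to $\mathcal L(x_t)$ and start a new phase.

Each step takes polynomially many arithmetic operations and convex quadratic programs of polynomial size.

**Theorem 3.** *Let $M$ be any MDP and $\phi$ any abstraction. Let $K=H(N+J')+2HmJ'$, which is polynomial in $X$, $A$, $H$, $1/\epsilon$ and $\ln(1/\delta)$. With probability at least $1-\delta$, there are pairs $(\omega_t,\bar\pi_t)$, changing at most $K$ times, with the following properties.*

*(a) The policy $\bar\pi_t$ is $\epsilon$-optimal in $\bar M_{\omega_t}$. At all but $K$ steps, Algorithm 2 draws its action from $\bar\pi_t$, and its model is within $\epsilon$ of $P_{\omega_t}$ in $D_{x_t}$.*

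*(b) For every abstract state $x$ and every $T$,*
$$\sum_{t\le T:\ x_t=x}\Big(V^*_{\omega_t}(x)-r_t-\gamma V^*_{\omega_t}(x_{t+1})-(1-\gamma)\epsilon\Big)\le K .$$

Let $\mathcal F_t$ be the complete history up to and including the ground state $s_t$. The true value of the learning agent is $V^{\rm alg}_t=\mathbb E[\sum_{j\ge0}\gamma^jr_{t+j}\mid\mathcal F_t]$.

**Corollary 1.** *With probability at least $1-2\delta$, Algorithm 2 satisfies both of the following.*

*(i) At all but $K+\lceil2H^2K/\epsilon\rceil\lceil\log_2(1/\delta)\rceil$ steps,*
$$V^{\rm alg}_t\ge V^*(s_t)-L_\phi(\epsilon)-\epsilon .$$

*(ii) For every $T$,*
$$\sum_{t\le T}r_t\ge(1-\gamma)\sum_{t\le T}\big(V^*_{\omega_t}(x_t)-\epsilon\big)-(X+2H)K .$$

The proofs are in Appendix D. Part (i) is the transfer from planning to learning. Any bound on $L_\phi$ can be inserted without changing the algorithm, and the algorithm does not need to know the bound.

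Part (ii) can be stronger than the planning guarantee. Suppose merged states have optimal action values within $\eta$, and let $v(x)=\max_{s\in x}V^*(s)$. The action that attains this maximum has a backup of $v$ of at least $v(x)-\eta$ from every $s\in x$. Hence $V^*_\omega\ge v-H\eta$ for every $\omega$. The abstraction then costs at most $\eta$ per step in (ii), while the planning bound of Abel et al. (2016) allows order $H\eta$ per step.

Part (i) does not follow from a worst-case value guarantee. Take one abstract state, a hidden bit $h$ that is independently one with probability $3/4$ at each step, and mean reward $(2h+a)/4$ for $a\in\{0,1\}$. The worst abstract MDP has optimal reward $1/4$ per step, which even the wrong action exceeds. Yet $L_\phi(\epsilon)=\epsilon$, so (i) guarantees near-optimal behavior.

## 5 Why the On-Policy Model Is Out of Reach

The algorithms above select the data that enter their model. A standard learner keeps all its data. If it follows $\bar\pi$ forever in an ergodic MDP, its visit frequencies approach
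$$\omega_{\bar\pi}(s)=\frac{\mu_{\bar\pi}(s)}{\sum_{s'\in\phi(s)}\mu_{\bar\pi}(s')},$$
where $\mu_{\bar\pi}$ is the stationary distribution. Here ergodic means that every stationary policy induces an irreducible chain.

**Definition 4.** A policy $\bar\pi$ is *$\epsilon$-self-consistent* if it is $\epsilon$-optimal in $\bar M_{\omega_{\bar\pi}}$.

For $\epsilon=0$, the abstract action values solve the Bellman optimality equation averaged under the distribution of a policy that is greedy for them. This is the on-policy temporal-difference fixed point (de Farias & Van Roy, 2000; Perkins & Pendrith, 2002; Van Roy, 2006). It demands a Bellman equality under the agent's own distribution for every action. Theorem 3(b) demands only an inequality for the policy being followed.

**Theorem 4.** *There is a universal constant $c>0$ such that the following holds for all fixed rational $\gamma\in(0,1)$ and $\eta\in(0,1]$. Consider ergodic MDPs with two actions and approximate model similarity abstractions with $\eta_T=0$ and $\eta_R=\eta$.*

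*(a) A learner that finds a $c\gamma\eta$-self-consistent policy with probability at least $2/3$ needs $2^{\Omega(X)}$ steps in the worst case.*

*(b) Finding such a policy is PPAD-hard when $M$ and $\phi$ are given explicitly.*

The proof, in Appendix E, lets abstract states act as the players of a game. When $\eta_T=0$, an optimal policy of any abstract MDP is already $2H\eta$-self-consistent. So, for fixed $\gamma$, an efficient method can improve on this immediate bound by at most a constant factor.

## 6 Related Work

**RL With Abstraction.** Starre et al. (2023) identified the ground-state frequencies as the weighting to which an empirical row concentrates. Lemma 4 is an importance-weighted version of their result. Dong et al. (2019, 2022) analyze optimistic Q-learning when merged states have similar optimal action values. Eberhard et al. (2026) study reactive policies under a condition on the aggregation that they call rewire-robustness. Jia et al. (2024) show that offline data can cover the ground MDP well and still cover its aggregated model exponentially badly. To our knowledge, no earlier work learns an abstract MDP, or attains $L_\phi$, for arbitrary abstractions.

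**Games and Robust MDPs.** Treating the hidden state as an opponent goes back at least to Givan et al. (2000). Petrik & Subramanian (2014) showed that it improves planning bounds for aggregation. Tian et al. (2021), Appel & Kosoy (2025) and Liu et al. (2026a,b) compete online with a worst-case value in episodic problems. Their rates for that objective are much better than the polynomial in Theorem 3, and we do not claim that objective as new. Theorem 3 attains it with a convergent policy that is also near-optimal in an accurately learned abstract MDP. Adding violated rows to a list follows the double oracle method of McMahan et al. (2003).

**Exploration.** Algorithm 1 combines known ideas. Exploring by a bound on the model error comes from reward-free RL in MDPs (Kaufmann et al., 2021), and Theorem 2 is the analogue of a lower bound of Jin et al. (2020). Accepting a batch only when it lowers a value comes from Delayed Q-learning (Strehl et al., 2006). Running an adversarial bandit in each state comes from V-learning (Bai et al., 2020; Mao et al., 2022). The additional step is to use failed exploration to select the abstract MDP itself.

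**On-Policy Fixed Points.** Gordon (1996) showed that SARSA can oscillate under aggregation. Convergence results such as those of Perkins & Precup (2002) and Zou et al. (2019) require a policy that depends sufficiently weakly on the values. Equilibria with grouped moves were studied by Jehiel & Samet (2007), and Li & Oikonomou (2024) give a computational hardness result for a related equilibrium of misspecified learners. The underlying hardness in Theorem 4 is due to Rubinstein (2016, 2018). Our contribution is the reductions.

## 7 Discussion and Future Work

Our results do not make a poor abstraction good. If $L_\phi$ is large and some abstract MDP has a low value, Corollary 1 says little. The learner also cannot prescribe which weighting it obtains.

Two quantitative questions remain. We have not shown that the factor $H^4$ in Theorem 1 is necessary. The polynomial $K$ has a high degree, partly because Algorithm 2 discards its lists after every exploration step.

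Theorems 1 and 3 use the ground state only to define the conditional distribution of the next outcome. Their proofs therefore also apply when ground states are complete histories and $\phi$ is any finite memory of the agent. Learning $\phi$ itself is a separate problem that we do not address.

## 8 Conclusion

An agent that sees only abstract states can learn an abstract MDP, whatever the abstraction, at a cost that is polynomial in the size of the abstract problem. Every abstraction that is good for planning under all weightings is therefore good for learning. The learner must be free to use a weighting other than that of its final policy, since insisting on that weighting makes the problem intractable.

## A Known Results

**Lemma 1 (Freedman, 1975).** *Let $Z_1,\dots,Z_k$ be martingale differences with $|Z_i|\le B$ whose conditional variances sum to at most $\sigma^2$. Then, for $\lambda>0$,*
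$$\Pr\Big(\sum_iZ_i\ge\lambda\Big)\le\exp\Big(-\frac{\lambda^2}{2\sigma^2+2B\lambda/3}\Big).$$

**Lemma 2 (Assouad's lemma with Pinsker's inequality; see Tsybakov, 2009).** *Let $v$ be uniform on $\{-1,1\}^d$. Let $\bar k$ be the Kullback–Leibler divergence between the distributions of the data under $v$ and under $v$ with one coordinate flipped, averaged over $v$ and the coordinate. Every estimator of $v$ gets an expected fraction of at least $\frac12(1-\sqrt{\bar k/2})$ of the coordinates wrong.*

A profile of independent mixed strategies is a *$c$-Nash equilibrium* if no player can gain more than $c$ by deviating.

**Lemma 3 (Rubinstein, 2016, 2018).** *There are constants $c_0,c_1\in(0,1)$ with the following properties.*

*(a) Consider $n$-player games with two actions per player and payoffs in $[0,1]$. A randomized algorithm that finds a $c_0$-Nash equilibrium with probability at least $2/3$ needs $2^{\Omega(n)}$ queries to the payoffs of pure profiles in the worst case.*

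*(b) Consider two-action polymatrix games on graphs of degree at most three, in which player $i$ receives $u_i=\sum_{j\sim i}u_{ij}(a_i,a_j)$ with $u_{ij}\in[0,1]$. Finding a $c_1$-Nash equilibrium is PPAD-hard.*

## B Proof of the Main Result

We write $\mathrm{TV}$ for total variation distance. For a function $W$ on $\bar S$, we write $PW(x,a)$ for the expectation of $W(x')$ under $P(\cdot\mid x,a)$.

### B.1 Supporting Lemmas

Consider a batch of steps taken in $x$. Suppose that membership of step $t$ is determined by $\mathcal F_t$, and that $p_t(a)\ge\alpha/A$ for all its steps, for some $\alpha\in(0,1]$. For its first $k$ steps $t_1,\dots,t_k$, define
$$C(a,y)=\sum_{i=1}^k\frac{\mathbb 1\{a_{t_i}=a,\ y_{t_i}=y\}}{p_{t_i}(a)},\qquad \omega(s)=\frac1k\sum_{i=1}^k\mathbb 1\{s_{t_i}=s\}\quad(s\in x).$$
Call these steps *$\zeta$-accurate* if $\|C(a,\cdot)/k-P_\omega(\cdot\mid x,a)\|_1\le\zeta$ for all $a$.

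**Lemma 4.** *Let $k$ and $\zeta\in(0,1)$ be fixed when the batch starts. The probability that it reaches $k$ steps and these are not $\zeta$-accurate is at most*
$$A\,4^X\exp\Big(-\frac{k\alpha\zeta^2}{4A}\Big).$$
*If they are $\zeta$-accurate, the normalized row is within $\zeta$ of $P_\omega(\cdot\mid x,a)$ in total variation for every $a$.*

*Proof.* Fix $a$ and a function $z$ from the $2X$ outcomes to $\{-1,1\}$. Let
$$Z_i=\frac{\mathbb 1\{a_{t_i}=a\}\,z(y_{t_i})}{p_{t_i}(a)}-\sum_yP(y\mid s_{t_i},a)z(y),$$
with $Z_i=0$ if the $i$-th step never occurs. Given $\mathcal F_{t_i}$, this variable has mean zero, absolute value at most $2A/\alpha$ and variance at most $A/\alpha$. Lemma 1 gives
$$\Pr\Big(\sum_iZ_i\ge k\zeta\Big)\le\exp\Big(-\frac{k\alpha\zeta^2}{4A}\Big).$$
The $L_1$ error equals $\max_z\sum_iZ_i/k$. A union bound over $a$ and $z$ proves the first claim.

For accurate steps, the total mass of $C(a,\cdot)/k$ is within $\zeta$ of one. Normalizing thus moves this vector by at most $\zeta$ in $L_1$. The resulting $L_1$ error is at most $2\zeta$. ∎

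**Lemma 5.** *Let $P,P'$ be models and $W\ge0$. Suppose every $x$ satisfies either $W(x)\ge1$ or, for all $a$,*
$$\mathrm{TV}\big(P(\cdot\mid x,a),P'(\cdot\mid x,a)\big)+\gamma PW(x,a)\le W(x).\tag{2}$$
*Then $D_x(P,P')\le W(x)$ for all $x$.*

*Proof.* Run both models with the same $\tau$. While their histories agree, use the same actions and couple the outcomes maximally. Let $d_j(x)$ be the supremum over policies of the probability of a disagreement within $\min(j,\tau)$ steps. Then $d_0=0$ and
$$d_{j+1}(x)\le\min\Big\{1,\ \max_a\Big[\mathrm{TV}\big(P(\cdot\mid x,a),P'(\cdot\mid x,a)\big)+\gamma Pd_j(x,a)\Big]\Big\}.$$
Induction gives $d_j\le W$. Now let $j\to\infty$. ∎

The next lemma is the pathwise inequality of Auer et al. (2002). Write $g_t\in[0,1]$ for the value $U(x_{t+1})$ used in line 3 of Algorithm 1, and $G_{\max}=\max_aG_x(a)$.

**Lemma 6.** *At the end of every batch,*
$$(1-2\rho)G_{\max}\le\sum_{t\in\text{batch}}g_t+\frac{A\ln A}\rho .$$

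*Proof.* Let $Z=\sum_a\exp(\rho G_x(a)/A)$ and $z_t=\rho g_t/(Ap_t(a_t))\in[0,1]$. The share of $a_t$ in $Z$ is at most $p_t(a_t)/(1-\rho)$, and $e^z\le1+z+z^2$ on $[0,1]$. So step $t$ increases $\ln Z$ by at most
$$\frac{p_t(a_t)}{1-\rho}(z_t+z_t^2)\le\frac{\rho}{A(1-\rho)}\Big(g_t+\frac\rho A\cdot\frac{g_t}{p_t(a_t)}\Big).$$
Initially $Z=A$, and finally $\ln Z\ge\rho G_{\max}/A$. Also $\sum_tg_t/p_t(a_t)\le AG_{\max}$. Summing gives
$$\frac\rho AG_{\max}-\ln A\le\frac\rho{A(1-\rho)}\Big(\sum_tg_t+\rho G_{\max}\Big),$$
which implies the claim. ∎

### B.2 Proof of Theorem 1

**Number of exploration steps.** Fix $T$, and let $E$ be the set of exploration steps up to $T$. Let $u_t$ be $U(x_t)$ at the start of step $t$.

Consider a completed batch of size $n$ in state $x$. Let $u$ and $u^+=\min(u,u')$ be the values of $U(x)$ before and after it. Since $\gamma=1-10\rho$, we have $\gamma/(1-2\rho)\le1-8\rho$. Since $nu\ge\kappa$, we have $A\ln A/\rho\le\rho nu$. Lemma 6 therefore gives
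$$nu^+\le2\rho nu+\gamma G_{\max}\le3\rho nu+(1-8\rho)\sum_{t\in\text{batch}}g_t .$$
Using $n\le2\kappa/u^2$, we obtain
$$\sum_{t\in\text{batch}}\big[(1-3\rho)u_t-(1-8\rho)g_t\big]\le n(u-u^+)\le2\kappa\Big(\frac1{u^+}-\frac1u\Big).\tag{3}$$

For every nonempty batch of $x$ except the last, $u^+$ is the starting value of the next one and exceeds $\epsilon$. The right sides of (3) for these batches telescope to at most $2\kappa/\epsilon$. For the last batch, completed or not, the left side is at most $nu\le2\kappa/\epsilon$. Hence
$$(1-3\rho)\sum_{t\in E}u_t-(1-8\rho)\sum_{t\in E}g_t\le\frac{4\kappa X}\epsilon .\tag{4}$$

The difference $g_t-u_{t+1}$ is at most the decrease of $U$ in step $t$. These decreases sum to at most $X$.

On a maximal run $t_0,\dots,t_1$ in $E$, the differences $u_{t+1}-u_t$ sum to $u_{t_1+1}-u_{t_0}$. This is negative if $t_1<T$, because then $u_{t_1+1}\le\epsilon<u_{t_0}$. It is at most one if $t_1=T$. Thus
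$$\sum_{t\in E}g_t\le\sum_{t\in E}u_t+X+1 .$$
Substituting in (4) gives
$$5\rho\sum_{t\in E}u_t\le\frac{4\kappa X}\epsilon+X+1\le\frac{5\kappa X}\epsilon .$$
Every $u_t$ in the sum exceeds $\epsilon$, so $|E|\le N$. This holds for all $T$.

**Accuracy of the batches.** A completed batch has at least $\kappa$ steps. So at most $N/\kappa+X\le2X/(\rho\epsilon^2)$ batches are ever started. Apply Lemma 4 to each, conditionally on the history at its start, with $\alpha=\rho$ and $\zeta=\rho u$. The failure probability is at most
$$A\,4^X\exp\Big(-\frac{\kappa\rho^3}{4A}\Big)=\frac{\delta\rho\epsilon^2}{2X}.$$
With probability at least $1-\delta$, every completed batch is therefore $\rho u$-accurate. Assume this event.

**Accuracy of the model.** Fix a time. If $U(x)=1$, define $\omega$ arbitrarily on $x$. Otherwise, let $\omega$ on $x$ be the ground-state frequencies of the batch that last lowered $U(x)$. Let $u,n,C,G$ refer to that batch.

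The function $U$ takes values in $[0,1]$ and never increases. Its current values thus satisfy
$$P_\omega U(x,a)\le\frac1n\sum_{r,x'}C\big(a,(r,x')\big)U(x')+\rho u\le\frac{G(a)}n+\rho u .$$
The stored row has total variation error at most $\rho u$. Therefore
$$\mathrm{TV}\big(P_\omega(\cdot\mid x,a),\hat P_x(\cdot\mid a)\big)+\gamma P_\omega U(x,a)\le2\rho u+\frac\gamma nG_{\max}=U(x).\tag{5}$$
Lemma 5 with $W=U$ completes the proof. ∎

## C Proof of Theorem 2

Let $\lambda=128\epsilon\le1/2$, and let all rewards be zero. Draw independent uniform signs $v_{x,a,i}$ for $i\le X/2$. Define the next-state probabilities
$$P(2i-1\mid x,a)=\frac{1+\lambda v_{x,a,i}}X,\qquad P(2i\mid x,a)=\frac{1-\lambda v_{x,a,i}}X .$$
Stop the learner when it first declares a state $x$ known. It has then seen at most $N$ transitions. Estimate each sign by comparing the two corresponding next-state probabilities in its model $\hat P$.

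Suppose $D_x(\hat P,P)\le\epsilon$, and consider the policy that always takes $a$. Since $\Pr(\tau\ge2)\ge1/2$, the joint distributions of the next two states are within $2\epsilon$. By the triangle inequality,
$$\sum_{x'}P(x'\mid x,a)\,\mathrm{TV}\big(P(\cdot\mid x',a),\hat P(\cdot\mid x',a)\big)\le4\epsilon .$$
Each weight is at least $1/(2X)$, so the average error over state-action pairs is at most $8\epsilon$. Each wrong sign contributes at least $\lambda/X$ to the error of its pair. The fraction of wrong signs is thus at most $16\epsilon/\lambda=1/8$. Including the failure event, its expectation is at most $1/4$.

Flipping one sign contributes divergence
$$\frac{2\lambda}X\ln\frac{1+\lambda}{1-\lambda}\le\frac{8\lambda^2}X$$
per visit to its pair. The chain rule gives $\bar k\le8\lambda^2N/(X^2A)$. Lemma 2 requires $\bar k\ge1/2$. Hence $N\ge X^2A/(16\lambda^2)=2^{-18}X^2A/\epsilon^2$. ∎

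## D Proofs for Algorithm 2

There are at most $N+1$ stretches, and so at most $J'$ phases. During a stretch, $U$ and $\hat P$ do not change.

We always have $0\le F\le V\le2H$. This holds initially because $1+\theta+2\gamma H\le2H$. It is preserved by adding a row and by each subtraction in line 2, since both can only lower $F$. Consequently $q_\ell\in[0,2H]^A$, each stretch has at most $J$ subtractions, and after line 2,
$$V(x)-\xi<F(x)\le V(x)\qquad\text{for all }x.\tag{6}$$

Apply Lemma 4 with $\zeta=\theta/H$ to the first $k$ visits to $x$ in a phase. Take a union bound over phases, states and all $k\ge m$. The total failure probability is at most
$$J'XA\,4^X\sum_{k\ge m}e^{-kb}\le J'XA\,4^X\,\frac{2e^{-mb}}b\le\frac\delta2 .$$
Let $\mathcal G$ be the event that all these samples, and all completed batches of Algorithm 1, are accurate. Then $\Pr(\mathcal G)\ge1-\delta$. Since $p_x$ is fixed within a phase, an added empirical row is the normalized row of Lemma 4.

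### D.1 Supporting Lemmas

**Lemma 7.** *On $\mathcal G$, the limit of $J$ rows never prevents a row from being added.*

*Proof.* Suppose the other conditions of line 4 hold in $x$, with empirical row $\ell$ and action frequencies $\hat p$. We show that adding $\ell$ would force a subtraction.

The total mass of $C(a,\cdot)/k$ is $\hat p(a)/p_x(a)$. Accuracy thus gives $\|\hat p-p_x\|_1\le\theta/H$. Since $q_\ell$ has range at most $2H$, we get $\langle p_x,q_\ell\rangle\le\langle\hat p,q_\ell\rangle+\theta$. The mean tested in line 4 is $\langle\hat p,q_\ell\rangle$. Using (6),
$$f(p_x,\ell)\le V(x)-2\theta\le F(x)-\theta .$$

The function $f(\cdot,\ell)$ is $\Lambda$-Lipschitz in Euclidean norm, with $\Lambda=4H\sqrt A$. Take any $p\in\Delta_\alpha$.

- If $\|p-p_x\|_2\le\theta/(2\Lambda)$, then $f(p,\ell)\le F(x)-\theta/2\le F(x)-\xi$.
- Otherwise, consider the minimum of $f(p,\cdot)$ over the old list. It is a concave function of $p$ minus $\theta\|p\|_2^2$, and it is maximized at $p_x$. It is therefore at most $F(x)-\theta\|p-p_x\|_2^2\le F(x)-\xi$.

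Adding $\ell$ thus lowers $F(x)$ by at least $\xi$, which forces a subtraction. Adding a $(J+1)$-th row would force more than $J$ subtractions, which is impossible. ∎

Each listed row estimates the true row for the ground-state frequencies of its samples. For a state whose row is still the arbitrary initial one, use an arbitrary weighting. Define the weighting $\omega$ of a phase by mixing these weightings with the coefficients that define $\ell_x$. Let $\bar\pi$ equal $p_x$ in known states and an optimal policy of $\bar M_\omega$ elsewhere. Both are determined by the complete history at the start of the phase.

**Lemma 8.** *On $\mathcal G$, the policy $\bar\pi$ of each phase is $\epsilon$-optimal in $\bar M_\omega$. In every known state $x$, the current model is within $\epsilon$ of $P_\omega$ in $D_x$, and*
$$|V(x)-V^*_\omega(x)|\le6H^2\theta .$$

*Proof.* Let $W=U+3H\theta$. States with $U(x)=1$ have $W(x)\ge1$. For the other states, (5) shows that $\hat P_x$ and its true row satisfy (2).

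An added row has error at most $\theta$ and leads only to known states. Under its true row, the mean of $U$ is therefore at most $2\theta$. The left side of (2) is at most
$$\theta+2\theta+3\gamma H\theta=3H\theta\le W(x).$$
By convexity, (2) also holds for the mixtures. Lemma 5 gives distance at most $\theta+3H\theta\le4H\theta\le\epsilon$ from known states.

Write $q(x,a)=q_{\ell_x}(a)$. The saddle point property gives
$$F(x)=f(p_x,\ell_x)=\max_{p\in\Delta_\alpha}f(p,\ell_x).$$
The regularizer lies in $[0,\theta]$, and the restriction to $\Delta_\alpha$ costs at most $2H\alpha=\theta$. With (6), this yields
$$\big|V(x)-\max_aq(x,a)\big|\le2\theta,\qquad\langle p_x,q(x,\cdot)\rangle\ge\max_aq(x,a)-2\theta .$$
By contraction, $V$ and $q$ are within $2H\theta$ of the optimal values of the current model. By (1), they are within $6H^2\theta$ of $V^*_\omega$ and $Q^*_\omega$ in known states.

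It follows that, in every state, the mean of $Q^*_\omega$ under $\bar\pi$ is at least $V^*_\omega-14H^2\theta$. Hence $V^{\bar\pi}_\omega\ge V^*_\omega-14H^3\theta\ge V^*_\omega-\epsilon$. ∎

### D.2 Proof of Theorem 3

Assume $\mathcal G$. Let $(\omega_t,\bar\pi_t)$ be the pair of the current or most recent phase. Before the first phase, use any weighting and an optimal policy for it. Part (a) follows from Lemma 8 and the bounds $N,J'\le K$.

For (b), fix $x$, $T$ and a phase. Consider its $k$ visits to $x$ up to time $T$, omitting the last step of the phase if it has one. No row was added after any of them. By Lemma 7, either $k<m$ or their mean passed the test in line 4. In both cases,
$$\sum\big(V(x)-r_t-\gamma V(x_{t+1})\big)\le4\theta k+2Hm .$$
All states in this sum are known. By Lemma 8, replacing $V$ by $V^*_\omega$ adds at most $12H^2\theta k$. Moreover,
$$4\theta+12H^2\theta\le16H^2\theta=(1-\gamma)\epsilon .$$
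These visits thus contribute at most $2Hm$ to the sum in (b).

There remain at most $N+J'$ exploration steps and last steps of phases. Each contributes at most $H$. The total is at most $2HmJ'+H(N+J')=K$. ∎

### D.3 Proof of Corollary 1

**Part (i).** Call a step *special* if it is an exploration step or starts a phase. There are at most $K$ special steps on every sample path. Let $\sigma_t$ be the first special step after $t$, and let $Z_t=\mathbb E[\gamma^{\sigma_t-t}\mid\mathcal F_t]$, where $\gamma^\infty=0$.

If $x_t$ is known, the agent follows $\bar\pi_t$ until time $\sigma_t$. Therefore
$$V^{\rm alg}_t\ge V^{\bar\pi_t}(s_t)-HZ_t .$$
On $\mathcal G$, Definition 2 gives $V^{\bar\pi_t}(s_t)\ge V^*(s_t)-L_\phi(\epsilon)$. It remains to count the steps with $Z_t>\epsilon/H$.

On every path, $\sum_t\gamma^{\sigma_t-t}\le KH$. Given the history at any stopping time, the expected number of such steps still to come is thus at most $KH^2/\epsilon$. By Markov's inequality, another $\lceil2KH^2/\epsilon\rceil$ of them occur with conditional probability at most $1/2$. Applying this $\lceil\log_2(1/\delta)\rceil$ times bounds their number with probability at least $1-\delta$. Adding the exploration steps proves (i).

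**Part (ii).** Sum Theorem 3(b) over $x$. Since $\omega_t$ changes at most $K$ times,
$$\sum_{t\le T}V^*_{\omega_t}(x_{t+1})\le\sum_{t\le T}V^*_{\omega_t}(x_t)+H(K+1).$$
Substituting and rearranging proves (ii). ∎

## E Proof of Theorem 4

Both constructions have actions $\{0,1\}$ and an abstract decision state $d_i$ for each player $i$. The action in $d_i$ produces a bit, which equals the action with probability $1-\lambda$ and is flipped otherwise. Actions have no effect in other states. An abstract policy determines the distribution $q_i$ of this bit, and hence a mixed profile $q$.

We use one observation twice. Suppose that in $\bar M_{\omega_{\bar\pi}}$,
$$Q^*(d_i,a)=\text{const}+\beta\,\mathbb E[\tilde u_i(\text{bit})\mid a],\qquad\tilde u_i\in[0,R].$$
If $\bar\pi$ is $\epsilon$-self-consistent, its mean action value in $d_i$ is within $\epsilon$ of the best one. The best action produces the best bit with probability $1-\lambda$. Therefore
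$$\max_z\tilde u_i(z)-\mathbb E_{z\sim q_i}\tilde u_i(z)\le\lambda R+\epsilon/\beta .\tag{7}$$

Take $c=\min\{c_0/2,(c_1/42)^2\}$ and $\epsilon=c\gamma\eta$.

### E.1 The Sample Lower Bound

Take an $n$-player game as in Lemma 3(a), and let $\lambda=c_0/2$. The abstract states are $d_i,e_{i,0},e_{i,1}$ for $i\le n$, so $X=3n$. A ground state additionally contains a vector $w\in\{0,1\}^n$, with $w_i=z$ in $e_{i,z}$. The dynamics are as follows.

- In $d_i$, the produced bit $z$ overwrites $w_i$, and the agent moves to $e_{i,z}$ with zero reward.
- In $e_{i,z}$, the mean reward is $\eta u_i(w)$, and the agent moves to $d_{i+1}$, with indices taken cyclically.

Abstract transitions do not depend on $w$, and mean rewards lie in $[0,\eta]$. So $\eta_T=0$ and $\eta_R=\eta$ are valid. Every cycle redraws all bits with full support, so the MDP is ergodic.

Under a stationary abstract policy, the bits $w_j$ with $j\ne i$ in state $e_{i,z}$ are independent, with distributions $q_j$. The on-policy mean reward there is $\eta u_i(z,q_{-i})$. Both $e_{i,0}$ and $e_{i,1}$ lead to $d_{i+1}$. So (7) applies with $\beta=\gamma\eta$, $R=1$ and $\tilde u_i(z)=u_i(z,q_{-i})$. It shows that $q$ is a $c_0$-Nash equilibrium.

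Each step of this MDP can be simulated with at most one payoff query. Lemma 3(a) proves part (a).

### E.2 The Computational Lower Bound

Take a polymatrix game as in Lemma 3(b), and remove isolated players. Let $k_i\in\{1,2,3\}$ be the degree of player $i$, and let $\lambda=c_1/42$.

The states $d_i$ and an idle state $o$ are not merged with any other state. The abstract state $e_{i,z}$ contains:

- a ground state $(i,z)$;
- for each neighbor $j$ and bit $z'$, a ground state $(i,z,j,z')$ with mean reward $\eta k_iu_{ij}(z,z')/3$.

All other rewards are zero. From $d_j$, with produced bit $z'$, the agent moves:

- to $(j,z')$ with probability $\lambda$;
- to $(i,z,j,z')$ with probability $1/12$, for each neighbor $i$ and each $z\in\{0,1\}$;
- to $o$ with the remaining probability, which is positive.

From every other state, it moves to a uniformly random decision state. This MDP has $O(n)$ states, is ergodic, and satisfies the similarity conditions with $\eta_T=0$ and $\eta_R=\eta$.

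All decision states have the same stationary probability. Relative to it, $(i,z)$ has mass $\lambda q_i(z)$ and $(i,z,j,z')$ has mass $q_j(z')/12$. The on-policy mean reward of $e_{i,z}$ is therefore $\eta\tilde u_i(z)/3$, where
$$\tilde u_i(z)=\frac{u_i(z,q_{-i})}{1+12\lambda q_i(z)/k_i}.$$
Since $u_i\le3$, we have $u_i(z,q_{-i})-36\lambda\le\tilde u_i(z)\le u_i(z,q_{-i})$.

The action in $d_i$ affects the next *abstract* state only through the branch of probability $\lambda$. Both states on that branch have the same continuation. So (7) applies with $\beta=\gamma\lambda\eta/3$ and $R=3$. In the original game, no player can gain more than
$$3\lambda+\frac{3c}\lambda+36\lambda\le42\lambda=c_1 .$$
Thus $q$ is a $c_1$-Nash equilibrium, and Lemma 3(b) proves part (b). ∎
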